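\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend]{algorithmic}
\usepackage{algorithm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\w}{\mathbf w}
\newcommand{\cL}{\mathcal L}

\title{Optimal Exact Inference in Large Margin Sigmoid Belief Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A large margin sigmoid belief network (LMSBN) predicts $K$ binary labels by minimizing a sum of hinge losses over an arbitrary directed acyclic graph. Miao and Rao showed that branch and bound finds the minimizer within $O(K^S)$ states with probability at least $1-\cL/S$, where $\cL$ is the expected loss. Under the same hypotheses, we reduce the bound to $O(K^{\lfloor S/2\rfloor+1})$ and prove that this is optimal. For fixed $S=2m+2-\delta$, with $m$ an integer and $0<\delta\le2$, the number of states is at most $\lfloor\log_2(4/\delta)\rfloor\binom{K}{m+1}+O(K^m)$. No deterministic algorithm that accesses the network by evaluating states has a smaller leading constant. For all $1\le S\le K$, we determine the number of states up to an absolute constant, even for randomized algorithms. Under the Strong Exponential Time Hypothesis, the exponent also cannot be lowered by algorithms that read the weights, even for optimally trained networks with two parents per label.

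\medskip\noindent
\textbf{Keywords} Structured Prediction $\cdot$ Exact Inference $\cdot$ Branch and Bound $\cdot$ Lower Bounds
\end{abstract}

\section{Introduction}\label{sec:intro}

In structured prediction, an input $\x$ is mapped to a vector $\y$ of $K$ labels that depend on one another, such as the tags of an image. A graphical model scores each label vector, and prediction is a search for the best of $2^K$ candidates. This search is NP-hard on general graphs \citep{Shimony94}. For that reason, \emph{conditional random fields} \citep{Lafferty01} and \emph{max-margin Markov networks} \citep{Taskar03} are normally used either with graphs of small tree-width or with approximate inference.

\citet{MiaoRao10} obtained tractability from the fit of the model. Their \emph{large margin sigmoid belief networks} (LMSBNs) can have any acyclic graph. If the weights $\w$ have expected loss $\cL(\w)$, their inference theorem states that, for every $S\ge1$, \emph{branch and bound} (BB) reaches the optimum within $O(K^S)$ states with probability at least $1-\cL(\w)/S$. The proof charges one unit of loss whenever the search departs from the locally preferred label. It does not address whether so many states are needed, by BB or by any other method.

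In this paper, we determine how many states are needed. The hinge losses of the two values of a label add up to at least two. A departure can therefore cost less than two only if the preferred label pays the difference. Exploiting this fully gives the exponent
\[
\lfloor S/2\rfloor+1\qquad\text{in place of}\qquad S,
\]
with no added assumption and no loss in probability. The new exponent is strictly smaller for every $S\ge1$ other than $S=1$ and $S=2$, where the two agree. We also find the leading constant, and we prove matching lower bounds for all algorithms that evaluate states. General results on best-first search and on martingale tails can be applied to this problem too, but even the sharpest of them is not tight here.

Section~\ref{sec:model} describes the search trees of LMSBNs and counts their low-loss states. It then presents the inference theorem (Theorem~\ref{thm:main}), the lower bounds, and the running time for pairwise networks. Section~\ref{sec:related} compares these results with earlier work.

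\section{Large Margin Sigmoid Belief Networks and Their Search Trees}\label{sec:model}

Number the outputs $Y_1,\dots,Y_K\in\{-1,+1\}$ in topological order. In an LMSBN, the margin $z_i$ is $y_i$ times a weighted sum of features of $\x$ and of the parents of $Y_i$. The loss is $L(\x,\y,\w)=\sum_i[1-z_i]_+$, where $[t]_+=\max(t,0)$. For fixed $\x$ and $\w$, this defines a tree.

\begin{defn}\label{defn:tree}
A \emph{state} is a string $u\in\{-1,+1\}^n$ with $0\le n\le K$. A \emph{search tree} assigns a real \emph{activation} $a(u)$ to each state of length less than $K$. The loss of a state of length $n$ is
\[
U(u)=\sum_{i=1}^{n}\,[1-u_i\,a(u_1,\dots,u_{i-1})]_+ .
\]
The search tree of an LMSBN is given by $z_i=y_i\,a(y_1,\dots,y_{i-1})$, so that $U(\y)=L(\x,\y,\w)$.
\end{defn}

A network is \emph{pairwise} if $a(y_1,\dots,y_{i-1})=b_i(\x)+\sum_{j<i}w_{ij}y_j$. The model also admits products of variables of any order as features. These products span all functions on the cube, so every search tree arises from an LMSBN, and an input bit can switch between any two trees.

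A label vector is \emph{optimal} if its loss equals $\hat L=\min_{\y}L(\x,\y,\w)$. For a distribution of $(\x,\y)$, let
\[
\cL(\w)=\E[L(\x,\y,\w)],\qquad \hat\cL(\w)=\E[\hat L]\le\cL(\w).
\]

We write $V(n,m)=\sum_{j=0}^m\binom nj$, which is zero for $m<0$. Pascal's rule gives
\begin{equation}\label{eq:pascal}
V(n+1,m)=V(n,m)+V(n,m-1),\qquad \sum_{n=0}^{K-1}V(n,m)\le V(K,m+1).
\end{equation}
With a threshold $S>0$ we associate
\begin{equation}\label{eq:params}
m=\lfloor S/2\rfloor,\qquad \delta=2m+2-S\in(0,2],\qquad \kappa=\lfloor\log_2(4/\delta)\rfloor\ge1 .
\end{equation}
Thus $2^{1-\kappa}<\delta\le2^{2-\kappa}$. Bounds that are uniform in $K$ and $S$ will be expressed through
\[
\Phi(K,S)=\min\Big\{\log_2\frac4\delta,\ \frac{K}{m+1}\Big\}\,V(K,m+1).
\]

The number of low-loss states is governed by the following recursion.

\begin{defn}\label{defn:N}
For real $s$, let $N_0(s)=1$ if $s\ge0$ and $N_0(s)=0$ otherwise, and let
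\begin{equation}\label{eq:rec}
N_{n+1}(s)=\max_{0\le\epsilon\le1}\big\{N_n(s-\epsilon)+N_n(s-2+\epsilon)\big\}.
\end{equation}
\end{defn}

By induction, $N_n$ is nondecreasing and takes values in $\{0,\dots,2^n\}$, so the maximum is attained. It equals $0$ for $s<0$ and $2^n$ for $s\ge n$.

\begin{lem}\label{lem:tree}
\begin{enumerate}
\item[(a)] Every search tree has at most $N_n(s)$ states of length $n$ and loss at most $s$.
\item[(b)] If $s\le n$, there is a tree in which all states of length $n$ have loss at least $s$, and exactly $N_n(s)$ of them have loss $s$.
\end{enumerate}
\end{lem}
\begin{proof}
Both parts hold for $n=0$. We pass from $n$ to $n+1$.

(a) Let $a$ be the activation of the root and $\epsilon=[1-|a|]_+$. The two edges at the root cost $\epsilon$ and $1+|a|\ge2-\epsilon$. Apply the induction hypothesis to the two subtrees.

(b) Let $s\le n+1$ and take a maximizing $\epsilon$ in \eqref{eq:rec}. If $s-\epsilon>n$, increase $\epsilon$ to $s-n\le1$. The first term remains $2^n$ and the second does not decrease. We may therefore assume $s-2+\epsilon\le s-\epsilon\le n$. Give the root activation $1-\epsilon$. Attach the tree for $s-\epsilon$ to its $+1$ edge and the tree for $s-2+\epsilon$ to its $-1$ edge.
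\end{proof}

\subsection{Counting Bound}\label{sec:count}

We begin with integer thresholds. The next lemma is a special case of a martingale inequality of \citet{Bentkus01}, who also used linear interpolation. We include the short proof for this case.

\begin{lem}\label{lem:int}
For integers $n,m\ge0$,
\[
N_n(2m)\le V(n,m)+V(n,m-1),\qquad N_n(2m+1)\le2V(n,m).
\]
\end{lem}
\begin{proof}
For integer $t$, let $G_n(t)=\sum_{j=0}^t\binom{n}{\lfloor j/2\rfloor}$, which is zero for $t<0$. Interpolate linearly between integers. Then $G_n$ is nondecreasing and $G_n(n)=2^n$. It is convex on $(-\infty,n+1]$, because its slopes there are nondecreasing. Pascal's rule gives $G_{n+1}(s)=G_n(s)+G_n(s-2)$.

We show $N_n\le G_n$ by induction, the case $n=0$ being clear. If $s\ge n+1$, then $G_{n+1}(s)\ge2^{n+1}$. If $s<n+1$, convexity gives
\[
G_n(s-\epsilon)+G_n(s-2+\epsilon)\le G_n(s)+G_n(s-2)=G_{n+1}(s).
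\]
Evaluating $G_n$ at $2m$ and $2m+1$ proves the lemma.
\end{proof}

Between $2m+1$ and $2m+2$, the interpolated bound has order $n^{m+1}$. The true count has order $n^m$ up to the right endpoint, at the price of a logarithm of the distance to that endpoint.

\begin{lem}\label{lem:log}
Let $\varphi(\delta)=2\log_2(4/\delta)$. For all integers $n,m\ge0$ and all $0<\delta\le2$,
\[
N_n(2m+2-\delta)\le\varphi(\delta)\,V(n,m).
\]
\end{lem}
\begin{proof}
For $\delta\ge1$ this follows from Lemma~\ref{lem:int}, since $\varphi\ge2$. For the rest we use induction on $n$, for all $m$ and $\delta$ together. The case $n=0$ is clear. Let $\delta<1$, so that $\varphi(\delta)>4$. Put $A=V(n,m)$ and $B=V(n,m-1)$. We must prove
\[
N_{n+1}(2m+2-\delta)\le\varphi(\delta)(A+B).
\]

Suppose first that $A<2B$. Summing $\binom n{m+1}\binom n{j-1}\le\binom nm\binom nj$ over $1\le j\le m$ gives $\binom n{m+1}B\le(A-B)A$. Hence $V(n,m+1)\le A^2/B<2A$, and so $V(n+1,m+1)<2(A+B)$. Lemma~\ref{lem:int} now yields $N_{n+1}(2m+2)\le3(A+B)$, which suffices.

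Suppose next that $A\ge2B$. Fix $\epsilon\in[0,1]$ and let $\Delta=2\log_2(1+\epsilon/\delta)$. Since $\delta+\epsilon\le2$, the first term of \eqref{eq:rec} is at most $\varphi(\delta+\epsilon)A=(\varphi(\delta)-\Delta)A$. It remains to show that the second term $R=N_n(2m-\delta+\epsilon)$ satisfies
\[
R\le\Delta A+\varphi(\delta)B .
\]
\begin{itemize}
\item If $\epsilon\ge\delta$, then $\Delta\ge2$ and $R\le N_n(2m+1)\le2A$.
\item If $\delta/2\le\epsilon<\delta$, then $\Delta\ge2\log_2(3/2)>1$ and $R\le N_n(2m)\le A+B$.
\item If $\epsilon<\delta/2$, then $R\le\varphi(\delta-\epsilon)B$. This is the induction hypothesis when $m\ge1$, and both sides vanish when $m=0$. For $t=\epsilon/\delta\in[0,1/2)$ we have $(1-t)(1+t)^2\ge1$, so $\varphi(\delta-\epsilon)\le\varphi(\delta)+2\Delta$. Finally, $2\Delta B\le\Delta A$.\qedhere
\end{itemize}
\end{proof}

For a fixed threshold, the leading constant can be found exactly.

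\begin{lem}\label{lem:sharp}
Let $m\ge0$ and $k\ge1$ be integers and let $\delta>2^{1-k}$. There is a constant $C=C(m,k,\delta)$ such that, for all $n$,
\[
N_n(2m+2-\delta)\le k\,V(n,m)+C\,V(n,m-1).
\]
\end{lem}
\begin{proof}
We use induction on $m$ and, for fixed $m$, on $k$. The induction starts at $m=-1$, where both sides vanish. Implied constants depend only on $m,k,\delta$. Fix $\eta\in(0,1]$ with $\delta-\eta>2^{1-k}$.

Expand the first term of \eqref{eq:rec} repeatedly, using maximizers $\epsilon_0,\epsilon_1,\dots$. With $\delta_0=\delta$ and $\delta_{i+1}=\delta_i+\epsilon_i$, step $i$ reads
\begin{equation}\label{eq:step}
N_{n-i}(2m+2-\delta_i)=N_{n-i-1}(2m+2-\delta_{i+1})+R_i,
\end{equation}
where $R_i=N_{n-i-1}(2m-\delta_i+\epsilon_i)$. Let $\tau$ be the first $i<n$ with $\epsilon_i>\delta_i-\eta$, and let $\tau=n$ if there is none. Then
\begin{equation}\label{eq:unroll}
N_n(2m+2-\delta)=N_{n-\tau}(2m+2-\delta_\tau)+\sum_{i<\tau}R_i .
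\end{equation}

If $i<\tau$ and $\epsilon_i\le\eta$, the hypothesis for $(m-1,k,\delta-\eta)$ gives
\[
R_i\le kV(n-i-1,m-1)+O(V(n-i-1,m-2)).
\]
By \eqref{eq:pascal}, these error terms add up to $O(V(n,m-1))$.

If $i<\tau$ and $\epsilon_i>\eta$, then $R_i\le N_{n-i-1}(2m-\eta)\le\varphi(\eta)V(n,m-1)$, by Lemma~\ref{lem:log} when $m\ge1$ and trivially when $m=0$. Each such step increases $\delta_i$ by more than $\eta$, and $R_i=0$ once $\delta_i>2m+1$. Hence at most $1+(2m+1)/\eta$ of these terms are nonzero, and their sum is $O(V(n,m-1))$.

We claim that the first term on the right of \eqref{eq:unroll} is at most $kV(n-\tau,m)+O(V(n,m-1))$. This is clear if $\tau=n$. If $\tau<n$, then $1\ge\epsilon_\tau>\delta-\eta>2^{1-k}$, so $k\ge2$. Consider \eqref{eq:step} at $i=\tau$. We have $\delta_{\tau+1}>2\delta-\eta>2^{2-k}$, so the hypothesis for $(m,k-1,2\delta-\eta)$ bounds its first term. The argument of $R_\tau$ is at most $2m+2-(1+\delta)$, so the hypothesis for $(m,1,1+\delta)$ bounds its second term. The leading coefficients are $k-1$ and $1$, which proves the claim.

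The lemma follows from $V(n-\tau,m)+\sum_{i<\tau}V(n-i-1,m-1)=V(n,m)$.
\end{proof}

The constant is attained by doubling a stake, as in the bold play of \citet{Dubins65}. Given $S$, take $m,\delta,\kappa$ from \eqref{eq:params}, and let $1\le h\le\kappa$. The \emph{doubling tree of order $h$} has activation $1-2^j\delta\ge0$ at the state $(+1)^j$ for $0\le j\le h-2$, and activation $1$ everywhere else. Its $h$ \emph{seeds} are the states $(+1)^j(-1)$ for $0\le j\le h-2$ and the state $(+1)^{h-1}$. Every state of length at least $h-1$ extends exactly one seed.

\begin{lem}\label{lem:double}
Every seed has loss at most $S-2m$. If $h=\kappa$, every seed has loss greater than $S-2m-1$. For $n\ge h-1$,
\[
N_n(S)\ge h\,V(n-h+1,m).
\]
\end{lem}
\begin{proof}
For $j\le h-1$, the loss of $(+1)^j$ is $(2^j-1)\delta$. So the seed $(+1)^j(-1)$ has loss $(2^j-1)\delta+2-2^j\delta=2-\delta=S-2m$. The last seed has loss $2^{h-1}\delta-\delta$. This is at most $2-\delta$, and it exceeds $1-\delta$ when $h=\kappa$. Below a seed, each $+1$ costs $0$ and each $-1$ costs $2$. Count the extensions with at most $m$ further entries $-1$, and apply Lemma~\ref{lem:tree}(a).
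\end{proof}

\subsection{Inference Algorithm}\label{sec:bb}

Algorithm~\ref{alg:bb} is the standard best-first form of BB, also known as uniform-cost search. A state is \emph{visited} when its activation is evaluated. Each visit creates two new states, so counting created states instead changes the bounds by a factor of about two.

\begin{algorithm}[ht]
\caption{Best-first branch and bound}\label{alg:bb}
\begin{algorithmic}[1]
\REQUIRE $\x,\w$
\ENSURE an optimal label vector
\STATE place the empty state in a queue
\LOOP
\STATE remove a state $u$ of least loss from the queue
\IF{$u$ has length $K$}
\STATE \textbf{return} $u$
\ENDIF
\STATE evaluate $a(u)$ and insert both children of $u$ with their losses
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
Consider any LMSBN, any data distribution and any $0<S\le K$. With probability at least
\[
1-\frac{\hat\cL(\w)}{S}\ \ge\ 1-\frac{\cL(\w)}{S},
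\]
Algorithm~\ref{alg:bb} returns an optimal vector after visiting at most $T(K,S)=\sum_{n<K}N_n(S)$ states. This number satisfies
\begin{align}
T(K,S)&\le2\,\Phi(K,S),\label{eq:uniform}\\
T(K,S)&\le\kappa\binom{K}{m+1}+O_S(K^m).\label{eq:asym}
\end{align}
In particular, $T(K,S)=O(K^{\lfloor S/2\rfloor+1})$ for fixed $S$.
\end{thm}
\begin{proof}
Before each removal, the queue contains a prefix of an optimal vector. Edge costs are nonnegative, so every removed state has loss at most $\hat L$. In particular, the returned vector is optimal. If $\hat L\le S$, Lemma~\ref{lem:tree}(a) bounds the number of visits by $T(K,S)$. Markov's inequality gives $\Pr(\hat L\ge S)\le\hat\cL(\w)/S$.

Lemma~\ref{lem:log} and \eqref{eq:pascal} give $T(K,S)\le2\log_2(4/\delta)\,V(K,m+1)$. Since $K\ge m+1$, Lemma~\ref{lem:int} at $2m+2$ also gives
\[
T(K,S)\le2V(K,m+1)+\binom K{m+2}\le\Big(1+\frac K{m+1}\Big)V(K,m+1)\le\frac{2K}{m+1}V(K,m+1).
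\]
This proves \eqref{eq:uniform}. For \eqref{eq:asym}, sum Lemma~\ref{lem:sharp} with $k=\kappa$ over $n<K$.
\end{proof}

The algorithm does not take $S$ as input, so the guarantee holds for all $S$ simultaneously. The range $S\le K$ is the whole range of interest, because following the preferred labels shows that $\hat L\le K$. The same bounds hold for depth-first BB with initial cutoff $S$, the version used by \citet{MiaoRao10}. That version visits only states of loss below $S$ and succeeds whenever $\hat L<S$.

For example, let $\cL(\w)=0.49$ and require success probability $0.95$, so that $S=9.8$. The earlier bound is $O(K^{9.8})$, while \eqref{eq:asym} is asymptotic to $K^5/30$.

The theorem also covers losses that grow with $K$. For $S=\rho K$ with fixed $0<\rho<1$, \eqref{eq:uniform} gives $2^{H(\rho/2)K+O(\log K)}$ states, where $H$ is the binary entropy. This is exponentially smaller than $2^K$ for every such $\rho$. Charging one unit per departure gives no exponential saving once $\rho\ge1/2$.

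\subsection{Lower Bounds}\label{sec:lower}

A \emph{query algorithm} accesses a search tree by requesting activations. It may request any states, adaptively and in any order, and its other computation is free. It has to output an optimal vector, but need not certify it. We first show that the leading constant in \eqref{eq:asym} is exact.

\begin{thm}\label{thm:det}
Let $S>0$ and $K\ge2m+\kappa$. A deterministic query algorithm that is correct on every tree with $\hat L\le S$ makes, in the worst case, at least
\[
\kappa\binom{K-2m-\kappa+1}{m+1}=\kappa\binom K{m+1}-O_S(K^m)
\]
queries.
\end{thm}
\begin{proof}
Start with the doubling tree of order $\kappa$, and put $n=K-2m-1\ge\kappa-1$. The \emph{weight} of a state that extends a seed is its number of entries $-1$ after that seed. At each state of length $n$ and weight less than $m$, and at all its descendants, change the activation to $0$. By Lemma~\ref{lem:double}, every completion of such a state has loss greater than $(S-2m-1)+(2m+1)=S$.

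Call $p$ a \emph{head} if it has length at most $n$, has weight $m$, and has no proper prefix of weight $m$. No head extends another. Every head has loss in $(S-1,S]$, and all activations at and below it equal $1$. Every label vector of loss at most $S$ extends a head.

The \emph{chain} of $p$ consists of the states $p(+1)^j$, $j\ge0$, of length less than $K$. For $i\le n-\kappa+1$, each seed has $\binom im$ chain states at distance $i$ below it. The total number of chain states is therefore at least
\[
\kappa\sum_{i=0}^{n-\kappa+1}\binom im=\kappa\binom{K-2m-\kappa+1}{m+1}.
\]

To \emph{block} a chain is to change the activation of one of its states to $0$. A completion of the head then pays either $1$ at that state or $2$ for leaving the chain earlier, so its loss exceeds $S$.

Call a chain \emph{open} while it contains an unqueried state. An adversary answers according to the tree above, with one exception. If a query closes a chain while another chain remains open, the adversary answers $0$. These answers are always consistent with a tree that has an unblocked chain, and hence $\hat L\le S$.

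Suppose that the algorithm stops with a chain state $v$ unqueried. Then all closed chains are blocked. Block every open chain other than that of $v$ at an unqueried state. The choices $a(v)=1$ and $a(v)=-1$ now give two trees consistent with all answers. Each has exactly one vector of loss at most $S$, and the two vectors differ in the coordinate following $v$. The algorithm is wrong on one of these trees. A correct algorithm must therefore query every chain state.
\end{proof}

Randomization saves at most an absolute constant factor, however $S$ grows with $K$.

\begin{thm}\label{thm:rand}
Let $K\ge2$ and $1\le S\le K$. For every randomized algorithm making at most $Q$ queries, there is a tree with $\hat L\le S$ on which its success probability is at most
\[
\min\Big\{\frac12,\ \frac4{V(K,m)}\Big\}+\frac{192\,Q}{\Phi(K,S)} .
\]
Thus success probability $2/3$ requires $Q\ge\Phi(K,S)/1152$.
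\end{thm}
\begin{proof}
Put
\[
r=\max\Big\{1,\Big\lfloor\frac K{4(m+1)}\Big\rfloor\Big\},\qquad n=K-r,\qquad s=\min\{S,n\},\qquad M=N_n(s)=N_n(S).
\]
Use the tree of Lemma~\ref{lem:tree}(b) for the first $n$ labels, and activation $1$ afterwards. Each of the $M$ states $p$ of length $n$ and loss $s$ starts a chain $p(+1)^j$, $0\le j<r$. Choose a uniform position in each chain and a uniform chain $J$, all independently. Block every chain except $J$ at its chosen position. The unique optimal vector follows chain $J$ and has loss $s\le S$.

Fix the random choices of the algorithm. Its \emph{reference run} is its run on the tree in which $J$ is blocked as well. This run is independent of $J$. Let $Z$ be the number of blocking positions it queries. The actual run agrees with the reference run unless the latter queries the blocking position of $J$. Hence the success probability is at most $(1+\E Z)/M$.

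To bound $\E Z$, fix one chain and condition on the positions in all other chains. Until its blocking position is found, the distinct queries to this chain follow a fixed list, of length $t\le r$. The position is found with probability $t/r$. The expected number of queries to the chain is at least
\[
\sum_{i=1}^t\Big(1-\frac{i-1}r\Big)\ge\frac{r+1}2\cdot\frac tr .
\]
Summing over the chains gives $\E Z\le2Q/(r+1)$. After averaging over the random choices of the algorithm, some tree has success probability at most
\begin{equation}\label{eq:success}
\frac1M+\frac{2Q}{(r+1)M}.
\end{equation}

It remains to estimate $M$. Lemma~\ref{lem:double} at threshold $1$ gives $M\ge N_n(1)\ge2$. Now let $h=\min\{\kappa,r+1\}$. Since $2r\le K$, the same lemma gives
\[
M\ge h\,V(K-2r,m)\ge h\,V(K,m)/4 .
\]
For $r=1$, the last step follows from $V(i+1,m)\le2V(i,m)$. For $r>1$, it holds because a uniform subset of $\{1,\dots,K\}$ of size $j\le m$ avoids $2r$ given elements with probability at least $1-2rm/K\ge1/2$.

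From $r+1\ge K/(4(m+1))$ and $K\ge2$ we obtain
\[
\min\Big\{\log_2\frac4\delta,\frac K{m+1}\Big\}\le4h,\qquad
V(K,m+1)\le\frac{K+1}{m+1}V(K,m)\le6(r+1)V(K,m).
\]
Therefore $\Phi(K,S)\le96(r+1)M$. Substituting these estimates into \eqref{eq:success} completes the proof.
\end{proof}

These bounds also identify the best failure probability for a given budget. Let $F_K(Q,\ell)$ be the least worst-case probability of a nonoptimal output among deterministic algorithms making at most $Q$ queries. The worst case is taken over all LMSBNs with $K$ outputs and all distributions with $\cL(\w)\le\ell$.

\begin{cor}\label{cor:tradeoff}
Fix $\ell>0$ and an integer $m\ge0$, and let $K\to\infty$.
\begin{enumerate}
\item[(a)] If $Q/\binom K{m+1}\to c$, where $k<c<k+1$ for an integer $k\ge1$, then
\[
F_K(Q,\ell)\to\min\Big\{1,\ \frac{\ell}{2m+2-2^{1-k}}\Big\}.
\]
\item[(b)] If $m\ge1$, $Q/K^m\to\infty$ and $Q/K^{m+1}\to0$, then $F_K(Q,\ell)\to\min\{1,\ell/(2m)\}$. This limit is the same for randomized algorithms.
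\end{enumerate}
Algorithm~\ref{alg:bb}, limited to $Q$ visits, attains both limits.
\end{cor}
\begin{proof}
Let $S^*=2m+2-2^{1-k}$ in case (a) and $S^*=2m$ in case (b). For each fixed $0<S<S^*$, \eqref{eq:asym} gives $T(K,S)\le Q$ for large $K$. Apply Theorem~\ref{thm:main} and let $S$ increase to $S^*$ to obtain the upper bounds.

In case (a), the threshold $S^*$ has $\kappa=k+1>c$. By Theorem~\ref{thm:det}, for large $K$ each deterministic algorithm fails on some tree with $\hat L\le S^*$. In case (b), Theorem~\ref{thm:rand} gives each randomized algorithm such a tree on which it succeeds with probability $o(1)$. Let an input bit select this tree with probability $\min\{1,\ell/S^*\}$, and the tree $a\equiv1$ otherwise. Label each input by an optimal vector. Then $\cL(\w)\le\ell$, and the lower bounds follow.
\end{proof}

\subsection{Running Time for Pairwise Networks}\label{sec:pairwise}

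The trees of Section~\ref{sec:lower} use high-order features, and a query algorithm cannot inspect the weights. We now consider pairwise networks whose weights are given explicitly. The upper bounds count arithmetic operations once the $K$ numbers $b_i(\x)$ are known. Fix $\omega>2$ such that two $t\times t$ matrices can be multiplied in $O(t^\omega)$ operations. One may take $\omega=2.38$ \citep{CW90}.

\begin{thm}\label{thm:time}
Fix $S>0$ and let $m=\lfloor S/2\rfloor$. With probability at least $1-\hat\cL(\w)/S$, an optimal vector of a pairwise network can be found in
\begin{enumerate}
\item[(a)] $O(K^{m+1})$ operations, if the number of parents per output is bounded;
\item[(b)] $O(K^{m+\omega-1})$ operations for an arbitrary graph, if $m\ge1$.
\end{enumerate}
\end{thm}
\begin{proof}
It suffices to enumerate all states of loss at most $S$. For (a), do so depth first, keeping the current state in an array. Each of the at most $T(K,S)$ visits costs $O(1)$ operations.

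For (b), enumerate the states level by level, keeping parent pointers. By Lemma~\ref{lem:log}, each level has at most $P=O(K^m)$ surviving states, and we may take $P\ge K$. For $1\le i<K$, let $t=t(i)$ be the largest power of two dividing $i$. At each surviving state $u$ of length $i$, store a pointer to its prefix of length $i-t$, together with the sums
\[
\sum_{i-t<j\le i}w_{lj}u_j,\qquad i<l\le\min\{i+t,K\}.
\]
For the whole level, these sums are entries of the product of a $P\times t$ matrix and a $t\times t$ matrix. They cost $O(Pt^{\omega-1})$ operations, including the work of reading the last $t$ labels of each state. At most $K/t$ levels have $t(i)=t$. Summing over powers of two gives $O(PK^{\omega-1})$ operations.

Starting from $i'=i$, repeatedly replace $i'$ by $i'-t(i')$ until $0$ is reached. The $O(\log K)$ intervals $(i'-t(i'),i']$ partition $\{1,\dots,i\}$, and each satisfies $i'<i+1\le i'+t(i')$. Hence $a(u)$ is $b_{i+1}(\x)$ plus $O(\log K)$ stored sums, found by following the pointers. All activations together cost $O(PK\log K)$ further operations.
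\end{proof}

For the lower bound we use the $k$-\emph{orthogonal vectors} problem. An instance consists of $k$ lists of $n$ vectors in $\{0,1\}^d$. A solution is a choice of one vector per list whose coordinatewise product is zero. The \emph{Strong Exponential Time Hypothesis} (SETH), taken for randomized algorithms, implies that this problem has no bounded-error algorithm with running time $n^{k-\eta}\,\mathrm{poly}(d)$, for any fixed $k\ge2$ and $\eta>0$ \citep{Williams05,VW18}.

\begin{thm}\label{thm:seth}
Assume SETH. Fix an integer $m\ge1$ and numbers $0<\ell\le2m$ and $0<\eta,\gamma<1$. No randomized algorithm, given $\w$ and $\x$, runs in time $O(K^{m+1-\eta})$ and returns an optimal vector with probability at least
\[
1-(1-\gamma)\frac{\ell}{2m}
\]
for all pairwise networks with at most two parents per output and all distributions with $\cL(\w)\le\ell$.

This remains true if every vector of loss less than $K/2$ is also accepted as an answer. For $\ell\le m$, it remains true under the further promise that $\w$ minimizes $\cL$ over all weights on its graph.
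\end{thm}
\begin{proof}
We reduce from $(m+1)$-orthogonal vectors, writing $+1$ for true. The input $\x$ consists of the bits of the instance and one extra bit $x_0$. The outputs form three groups.

The first group has one \emph{selector} for each vector in the first $m$ lists. A selector has no parents and has activation $-1$. Selecting a vector by the value $+1$ costs $2$, and leaving it unselected costs $0$.

The second group evaluates a circuit with $O(nd)$ gates of fan-in at most two. For each of the first $m$ lists, the circuit computes the coordinatewise OR of the selected vectors. It accepts if $x_0=+1$. Otherwise, it accepts exactly when each of these lists has a selected vector and some vector of the last list has zero product with the $m$ ORs. Let $g$ be the total number of selectors and gates; we may assume $g>2m$. A gate with arguments $v,v'$ receives the activation
\[
g(v+v'-1)\ \text{ for AND},\qquad g(v+v'+1)\ \text{ for OR},\qquad -gv\ \text{ for NOT}.
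\]
The correct value of a gate costs $0$, and the wrong value costs more than $g$.

The third group has $g$ outputs with activation $(1+o)/2$, where $o$ is the final gate. If $o=+1$, setting them all to $+1$ costs $0$. If $o=-1$, they cost $g$ in total, whatever their values. Altogether $K=2g=O(nd)$.

Let $x_0=-1$. A vector of loss less than $K/2$ has correct gates and an accepted selection. Each selected vector is coordinatewise at most the OR for its list, so the instance then has a solution. Conversely, a solution gives a vector of loss $2m<K/2$.

For a solvable instance, consider the following distribution. With probability $\ell/(2m)$, take $x_0=-1$ and a fixed vector of loss $2m$ coming from a solution. Otherwise, take $x_0=+1$ and the zero-loss vector that selects nothing. Then $\cL(\w)=\ell$. An algorithm as in the statement must therefore succeed with probability at least $\gamma$ on the input with $x_0=-1$.

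Now, given any instance, run the algorithm $O(1/\gamma)$ times with $x_0=-1$, and accept if some output has loss less than $K/2$. This decides the instance with one-sided error in time $n^{m+1-\eta}\,\mathrm{poly}(d)$, contradicting SETH.

Finally, let $\ell\le m$. Under the distribution above, the second and third groups have zero loss. Each selector equals $+1$ with some probability $\pi\le1/2$. With bias $b$, its expected loss is
\[
\pi[1-b]_++(1-\pi)[1+b]_+\ge\pi\big([1-b]_++[1+b]_+\big)\ge2\pi,
\]
with equality at $b=-1$. Hence $\w$ minimizes $\cL$ on its graph.
\end{proof}

In particular, fix $S\ge2$ and consider inputs with $\hat L\le S$. Under SETH, the best running-time exponent for networks of bounded in-degree is exactly $\lfloor S/2\rfloor+1$.

\section{Related Models and Bounds}\label{sec:related}

The model, the use of BB, and the passage from loss to running time through Markov's inequality are due to \citet{MiaoRao10}. Their count of departures is the same count that appears in the tree form of the Sauer--Shelah lemma; see \citet{Bhaskar21}, who also discusses integer growth exponents for such trees.

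Best-first search has a well-developed analysis for normalized models. For \emph{probabilistic classifier chains}, it finds a mode of probability $p$ within $O(K/p)$ visits \citep{Dembczynski12}. \emph{Levin tree search} has a similar guarantee \citep{Orseau18}. More recently, \citet{Shorvon26} gave sampling algorithms whose cost is also governed by $1/p$. These results concern log-loss, but their counting argument can be adapted to hinge loss. Give an edge of cost $c$ the mass $K^{-c/2}$. The two edges at any state then have total mass at most $1+1/K$, which leads to $O(K^{S/2+1})$ visits. Theorem~\ref{thm:main} improves on this by a factor of order $K^{S/2-\lfloor S/2\rfloor}$, which is nearly $K$ when $S$ is just below an even integer.

The closest mathematical results are tail bounds for martingales. If all activations lie in $[-1,1]$ and the labels are uniform, then $n-U(y_1,\dots,y_n)$ is a martingale with steps bounded by one. \citet{Bentkus01} found the optimal tail bound for martingales with bounded steps at integer thresholds, and \citet{Dzindzalieta13} found it at all real thresholds. Once this connection is made, the exponent in our upper bound can also be extracted from Dzindzalieta's formula. His extremal martingales take asymmetric steps, however, which these search trees cannot take. For $s=2-\delta$, his bound on $N_n(s)$ tends to $2/\delta$ as $n\to\infty$. Lemmas~\ref{lem:sharp} and~\ref{lem:double} show that the true limit is $\lfloor\log_2(4/\delta)\rfloor$. To our knowledge, this logarithmic dependence, the exact leading constant, and the matching lower bounds for inference are new.

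The factor of two in the exponent has a counterpart in online prediction. For $|a|\le1$, half the hinge loss is the error probability of a random guess with mean $a$. Recursions related to \eqref{eq:rec} occur in the work of \citet{Cover65} on binary sequences and in the \emph{randomized Littlestone dimension} of \citet{Filmus23}.

Exact decoding is NP-hard for belief networks \citep{Shimony94} and for autoregressive models \citep{Pachet26}. These results do not quantify the cost at a fixed loss. The reduction in Theorem~\ref{thm:seth} borrows the idea of selecting a few inputs and checking them with a circuit from \emph{weighted circuit satisfiability} \citep{Downey99}. Letting the circuit scan the last list supplies the additional power of $K$ needed to match the upper bound.

\section{Conclusions}

Exact inference in an LMSBN succeeds with probability at least $1-\cL(\w)/S$ within $O(K^{\lfloor S/2\rfloor+1})$ states, on any graph. Among query algorithms, BB is optimal up to an absolute constant for all $1\le S\le K$. For fixed $S$, it also has the optimal deterministic leading constant. Under SETH, access to the weights does not lower the exponent, even when those weights minimize the expected loss.

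One gap remains. For fully connected pairwise networks and $S\ge2$, we have placed the running-time exponent between $\lfloor S/2\rfloor+1$, assuming SETH, and $\lfloor S/2\rfloor+\omega-1$. The two bounds meet if the exponent of matrix multiplication is two.

\begin{thebibliography}{99}

\bibitem[Bentkus(2001)]{Bentkus01}
Bentkus V (2001) An inequality for large deviation probabilities of sums of bounded i.i.d.\ random variables. Lithuanian Mathematical Journal 41(2):112--119

\bibitem[Bhaskar(2021)]{Bhaskar21}
Bhaskar S (2021) Thicket density. Journal of Symbolic Logic 86(1). arXiv:1702.03956

\bibitem[Coppersmith and Winograd(1990)]{CW90}
Coppersmith D, Winograd S (1990) Matrix multiplication via arithmetic progressions. Journal of Symbolic Computation 9(3):251--280

\bibitem[Cover(1965)]{Cover65}
Cover TM (1965) Behavior of sequential predictors of binary sequences. In: Transactions of the Fourth Prague Conference on Information Theory

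\bibitem[Dembczy\'nski et~al.(2012)]{Dembczynski12}
Dembczy\'nski K, Waegeman W, H\"ullermeier E (2012) An analysis of chaining in multi-label classification. In: European Conference on Artificial Intelligence

\bibitem[Downey and Fellows(1999)]{Downey99}
Downey RG, Fellows MR (1999) Parameterized Complexity. Springer

\bibitem[Dubins and Savage(1965)]{Dubins65}
Dubins LE, Savage LJ (1965) How to Gamble If You Must: Inequalities for Stochastic Processes. McGraw-Hill

\bibitem[Dzindzalieta(2013)]{Dzindzalieta13}
Dzindzalieta D (2013) Random walks maximizing the probability to visit an interval. arXiv:1305.6735

\bibitem[Filmus et~al.(2023)]{Filmus23}
Filmus Y, Hanneke S, Mehalel I, Moran S (2023) Optimal prediction using expert advice and randomized Littlestone dimension. In: Conference on Learning Theory

\bibitem[Lafferty et~al.(2001)]{Lafferty01}
Lafferty J, McCallum A, Pereira F (2001) Conditional random fields: Probabilistic models for segmenting and labeling sequence data. In: International Conference on Machine Learning

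\bibitem[Miao and Rao(2010)]{MiaoRao10}
Miao X, Rao RPN (2010) Large margin Boltzmann machines and large margin sigmoid belief networks. arXiv:1003.4781

\bibitem[Orseau et~al.(2018)]{Orseau18}
Orseau L, Lelis LHS, Lattimore T, Weber T (2018) Single-agent policy tree search with guarantees. In: Advances in Neural Information Processing Systems

\bibitem[Pachet and Roy(2026)]{Pachet26}
Pachet F, Roy P (2026) Hidden biases in conditioning autoregressive models. arXiv:2604.07855

\bibitem[Shimony(1994)]{Shimony94}
Shimony SE (1994) Finding MAPs for belief networks is NP-hard. Artificial Intelligence 68(2):399--410

\bibitem[Shorvon et~al.(2026)]{Shorvon26}
Shorvon M, Mallmann-Trenn F, Watson DS (2026) Probably approximately correct maximum a posteriori inference. arXiv:2601.16083

\bibitem[Taskar et~al.(2003)]{Taskar03}
Taskar B, Guestrin C, Koller D (2003) Max-margin Markov networks. In: Advances in Neural Information Processing Systems

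\bibitem[Vassilevska Williams(2018)]{VW18}
Vassilevska Williams V (2018) On some fine-grained questions in algorithms and complexity. In: Proceedings of the International Congress of Mathematicians

\bibitem[Williams(2005)]{Williams05}
Williams R (2005) A new algorithm for optimal 2-constraint satisfaction and its implications. Theoretical Computer Science 348(2--3):357--365

\end{thebibliography}

\end{document}
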